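\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage{natbib}
\newtheorem*{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{An Elementary Proof of the Bias of Locally Adaptive\\ Diffusion-Based Sampling Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Samplers for Bayesian neural networks often borrow adaptive step sizes from optimizers while shrinking or omitting the drift correction that such step sizes require. Rensmeyer and Niggemann found that several of these samplers stay biased as the step size vanishes, and they gave the biased densities in one dimension. Their argument passes formally to a diffusion and then quotes the ergodic theory of diffusions. Is that detour needed? We show that it is not. One explicit test function, a second-order Taylor expansion and a telescoping sum give all of the densities, directly for the iterates of the algorithms.
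\end{abstract}

\section{Introduction}
A Bayesian neural network quantifies uncertainty by averaging predictions over the posterior of its parameters. The posterior is commonly sampled with Langevin dynamics \citep{WT}. Position-dependent step sizes can speed this up, but they call for an additional drift $\Gamma$ that is expensive to evaluate \citep{PT,Ma}. PSGLD \citep{Li}, the Monge and Shampoo samplers \citep{Yu} and Adam SGLD \citep{Kim} were designed to adapt without this cost.

\citet{RN} showed that the saving comes with a bias. For a one-dimensional posterior $p$ and a metric $G$ built from a moving average with parameter $\alpha$, the density sampled at vanishing step size is proportional to $pG^{-\alpha}$. It is proportional to $p/G$ when $\Gamma$ is dropped, and a similar formula holds for Adam SGLD. Their derivation has three ingredients: a limit from the algorithm to a diffusion, the ergodic theorem for that diffusion, and the formula for the stationary density of a scalar diffusion. The first is argued formally and the other two are quoted.

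This leads to the question of the present paper:\\
Can the biased densities be read off from the update rule itself?

They can, and none of the three ingredients is needed. It suffices to prove a one-sided estimate: a function with positive mean under the claimed density cannot have a negative long-run average along the iterates. This estimate follows from the nonnegativity of a single test function. The Riemannian samplers and Adam SGLD are handled by the same argument.

\section{Background: Adaptive Langevin Samplers}
Throughout, $p$ is a positive probability density on $\R$ and $u=\log p$ is twice continuously differentiable. Gradients are computed on the full batch. We write $\|\cdot\|$ for the supremum norm.

\subsection{A Common Update Rule}
Let $\epsilon$ be the step size and $\xi_0,\xi_1,\dots$ independent standard normal variables. All the algorithms have the form
\begin{equation}\label{update}
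\theta_{n+1}=\theta_n+\frac{\epsilon}{2}\,G_nb_n+\sqrt{\epsilon G_n}\;\xi_n .
\end{equation}
The coefficients $G_n=\hat G(z_n)$ and $b_n=\hat b(z_n)$ are functions of the state $z_n=(\theta_n,V_n,m_n)$, where
$$V_n=\alpha V_{n-1}+(1-\alpha)h(\theta_n),\qquad m_n=\beta_1 m_{n-1}+(1-\beta_1)u'(\theta_n).$$
Here $0<\alpha<1$, $0\le\beta_1<1$ and $h\in C^1(\R)$. The initial values $\theta_0,V_{-1},m_{-1}$ are fixed independently of $\epsilon$, with $V_{-1}\ge0$ when $h=(u')^2$.

\subsection{The Algorithms}
The \emph{Riemannian samplers} use
$$\hat G=F(V),\qquad \hat b=u'(\theta)+\gamma\,\frac{F'(V)\,h'(\theta)}{F(V)}.$$
The constant $\gamma$ is the weight of the correction term. Differentiating the metric through the moving average gives $\gamma=1-\alpha$. Dropping the term gives $\gamma=0$, and the repair proposed by \citet{RN} gives $\gamma=1$. We allow the following metrics.
\begin{itemize}
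\item Any $F$ that is positive and $C^1$ on an interval containing $V_{-1}$ and the range of $h$. This includes the Monge metric, $h=u'$ and $F(V)=1/(1+\beta^2V^2)$ with $\beta>0$.
\item PSGLD: $h=(u')^2$ and $F(V)=1/(\lambda+\sqrt V)$ with $\lambda>0$. The correction term is read as $0$ when $V=0$.
\item Shampoo: the same with $\lambda=0$, $V_{-1}>0$ and $\gamma=0$, since this sampler is run without the correction term. Its metric blows up at critical points of $u$, so we ask that these have finite order: for every $R$ there are $C$ and $\kappa\in(0,1]$ with
\begin{equation}\label{order}
\operatorname{Leb}\{|\theta|\le R:\ |u'(\theta)|\le r\}\le Cr^\kappa\qquad\text{for all }r>0.
\end{equation}
This holds if all critical points are nondegenerate, or if $u$ is analytic.
\end{itemize}
\emph{Adam SGLD} uses $h=(u')^2$, $\hat G=1$ and $\hat b=u'(\theta)+am/(\lambda+\sqrt V)$, with $a,\lambda>0$.

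\section{Convergence Analysis}
If the moving averages had no lag, the state at position $\theta$ would be $z(\theta)=(\theta,h(\theta),u'(\theta))$. Put
$$G(\theta)=\hat G(z(\theta)),\qquad b(\theta)=\hat b(z(\theta)),\qquad w(\theta)=\exp\Big(\int^\theta b(x)\,dx\Big).$$
The functions $b$ and $1/G$ are locally bounded. For the Riemannian samplers the chain rule gives $b=(\log (pG^\gamma))'$ almost everywhere, so we may take $w=pG^\gamma$. We assume
\begin{equation}\label{H}
\int_\R \frac wG<\infty,\qquad \int_{-\infty}^0\frac1w=\int_0^\infty\frac1w=\infty .
\end{equation}
The first condition says that the claimed density can be normalized. The second is automatic for the four named algorithms. Indeed, for them $G$ is bounded or $w=p$, so $w$ is integrable, and $w+1/w\ge2$.

\begin{theorem}
Let $\pi=Zw/G$, with $Z$ the normalizing constant, and let $N=\lfloor T/\epsilon\rfloor$. For every bounded continuous $\varphi$,
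$$\lim_{T\to\infty}\ \limsup_{\epsilon\to0}\ \Big|\frac1N\sum_{n<N}\E\varphi(\theta_n)-\int\varphi\pi\Big|=0 .$$
Explicitly, the Riemannian samplers have
$$\pi=Z\,p\,G^{\gamma-1},$$
which is $ZpG^{-\alpha}$ with the downscaled correction, $Zp/G$ without it, and $p$ after the repair. Adam SGLD has
$$\pi(\theta)=Z\,p(\theta)\exp\Big(a\int^\theta\frac{u'(x)}{\lambda+|u'(x)|}\,dx\Big).$$
\end{theorem}

In words, a uniformly chosen iterate of a long run has law $\pi$ in the limit of vanishing step sizes. The limits are taken in the same order as by \citet{RN}.

We prove that for every bounded continuous $\psi$ with $\int\psi\pi>0$ there is a constant $C_\psi$, independent of $T$, such that
\begin{equation}\label{goal}
\liminf_{\epsilon\to0}\ \epsilon\sum_{n<N}\E\psi(\theta_n)\ \ge\ -C_\psi .
\end{equation}
The theorem follows by taking $\psi=\pm(\varphi-\int\varphi\pi)+\delta$, dividing by $T$, and letting $T\to\infty$ and then $\delta\to0$.

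\subsection{The Test Function}
Let $c=\frac14\int\psi w/G>0$, and define $f$ up to a constant by
$$f'(\theta)=\frac1{w(\theta)}\left[\int_{-\infty}^\theta\Big(\frac{\psi w}{G}-2cp\Big)\,dx-c\right].$$
The bracket tends to $-c$ at $-\infty$ and to $+c$ at $+\infty$. By \eqref{H}, $f$ therefore tends to $+\infty$ in both directions, and we choose the constant so that $f\ge0$. Differentiating $wf'$ gives
\begin{equation}\label{ode}
f''+bf'=\frac\psi G-\rho,\qquad\text{where }\rho=\frac{2cp}{w}>0 .
\end{equation}
This holds almost everywhere. If $b$ is continuous, then $f\in C^2$ and it holds everywhere. The slack $\rho$ will absorb the discretization errors.

\subsection{Following the Test Function along the Iterates}\label{main}
Suppose first that $\hat G$ and $\hat b$ are finite and continuous. This leaves out PSGLD with $\gamma\neq0$, whose drift has jumps, and Shampoo, whose metric is unbounded. Appendices \ref{jump} and \ref{shampoo} supply the one adjustment that each of them needs.

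Fix $T$, and choose $R>|\theta_0|$ so that $2f\ge T\|\psi\|$ outside $[-R,R]$. Let $\tau$ be the first $n$ with $|\theta_n|>R$, or $N$ if that is smaller. Moving averages are convex combinations, so for $n<\tau$ the state $z_n$ lies in the compact box
$$K=[-R,R]\times\operatorname{conv}\big(\{V_{-1}\}\cup h([-R,R])\big)\times\operatorname{conv}\big(\{m_{-1}\}\cup u'([-R,R])\big).$$
Below, $o(1)$ refers to $\epsilon\to0$ and is uniform in $n$ and in the sample path.

We may replace $\xi_n$ by $0$ whenever $|\xi_n|>\log(1/\epsilon)$. This alters the first $N$ steps with probability at most $2N\exp(-\frac12\log^2\epsilon)=o(1)$, and the new noise has mean $0$ and variance $1-o(1)$. For $n<\tau$, the coefficient $b_n$ is bounded, $\epsilon G_n=o(1)$, and the step $\Delta_n=\theta_{n+1}-\theta_n$ satisfies $|\Delta_n|\le\eta$ for a deterministic $\eta=o(1)$.

\paragraph{Step 1: the moving averages catch up.}
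The lag $e_n=V_n-h(\theta_n)$ obeys $e_n=\alpha\,(e_{n-1}+h(\theta_{n-1})-h(\theta_n))$. If $L$ is a Lipschitz constant of $h$ on $[-R,R]$, then
$$|e_n|\le\alpha^n|e_0|+\frac{L\eta}{1-\alpha}\qquad(n<\tau).$$
The same argument applies to $m_n-u'(\theta_n)$. So for each $\delta>0$ there is an $n_0$, independent of $\epsilon$, such that $|z_n-z(\theta_n)|\le\delta$ for $n_0\le n<\tau$ and all small $\epsilon$.

\paragraph{Step 2: one update.}
By \eqref{ode} and uniform continuity on $K$, there is a $\delta>0$ such that
\begin{equation}\label{slack}
f''(\theta)+\hat b(z)f'(\theta)\le\frac{\psi(\theta)}{\hat G(z)}-\delta\qquad\text{for all }z=(\theta,V,m)\in K\text{ with }|z-z(\theta)|\le\delta .
\end{equation}
Let $\E_n$ denote expectation given $\xi_0,\dots,\xi_{n-1}$. For $n<\tau$, \eqref{update} gives $\E_n\Delta_n=\frac\epsilon2G_nb_n$ and $\E_n\Delta_n^2=\epsilon G_n(1+o(1))$. Taylor's formula gives $f(\theta_{n+1})-f(\theta_n)=f'(\theta_n)\Delta_n+\frac12(f''(\theta_n)+o(1))\Delta_n^2$. By Step 1 and \eqref{slack}, for $n_0\le n<\tau$ and small $\epsilon$,
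$$\E_nf(\theta_{n+1})-f(\theta_n)=\frac\epsilon2\,G_n\big(f''(\theta_n)+b_nf'(\theta_n)+o(1)\big)\le\frac\epsilon2\,\psi(\theta_n).$$

\paragraph{Step 3: telescoping.}
Sum over $n<\tau$ and take expectations. The first $n_0$ steps contribute $o(1)$ to each side, so
\begin{equation}\label{tele}
2\,\E f(\theta_\tau)\le2f(\theta_0)+\epsilon\,\E\sum_{n<\tau}\psi(\theta_n)+o(1).
\end{equation}
The terms after $\tau$ satisfy
\begin{equation}\label{rest}
-\epsilon\sum_{\tau\le n<N}\psi(\theta_n)\le 2f(\theta_\tau).
\end{equation}
Indeed, if $\tau=N$ the sum is empty and $f\ge0$, while if $\tau<N$ this is the choice of $R$. Together, \eqref{tele} and \eqref{rest} give \eqref{goal} with $C_\psi=2f(\theta_0)$. \qed

\subsection{The Limiting Diffusion}
The theorem does not use a diffusion. However, \citet{RN} express their result as the stationary density of
\begin{equation}\label{sde}
d\theta_t=\tfrac12G(\theta_t)b(\theta_t)\,dt+G(\theta_t)^{1/2}dB_t ,
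\end{equation}
where $Gb=Gu'+\gamma G'$ for the Riemannian samplers. The same test function proves that statement too. For Shampoo, set $G=1$ on the null set of critical points.

Let $\psi$ be bounded and measurable with $\int\psi\pi>0$. Then $f'$ is locally Lipschitz. It\^o's formula holds for such $f$, and a solution of \eqref{sde} spends zero time in any Lebesgue null set \citep[Theorem VI.1.5 and Corollary VI.1.6]{RY}. By \eqref{ode}, the process $f(\theta_t)-\frac12\int_0^t\psi(\theta_s)\,ds$ is therefore a local supermartingale. It is bounded below on $[0,T]$. Since $f\to\infty$, stopping it at the exit from large intervals rules out explosion and gives
$$\E\int_0^T\psi(\theta_t)\,dt\ge-2f(\theta_0).$$
Let $P_t$ be the transition function of a Markov solution. As after \eqref{goal}, we obtain $\frac1T\int_0^TP_t\varphi(\theta_0)\,dt\to\int\varphi\pi$ for every bounded measurable $\varphi$ and every $\theta_0$. Replacing $\varphi$ by $P_s\varphi$ does not change the limit of the left side, so $\pi$ is stationary. Integrating over $\theta_0$ with respect to any stationary law shows that this law is $\pi$.

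\section{Evaluation of the Bias}
For the named algorithms the bias is always present unless the correction is repaired. If $\gamma\ne1$, then $\pi=p$ forces $G$, and hence $|u'|$, to be constant. For Adam SGLD it forces $u'=0$. Either way $u$ would be affine, which is impossible for a probability density on $\R$.

For a standard normal target we have $u'(\theta)=-\theta$, all the assumptions hold, and the theorem gives:
\begin{center}
\begin{tabular}{ll}
Sampler & $\pi(\theta)/p(\theta)$\\ \hline
PSGLD, $\gamma=1-\alpha$ & $Z\,(\lambda+|\theta|)^\alpha$\\
Shampoo & $|\theta|/\!\int|x|\,p(x)\,dx$\\
Monge, $\beta=1$, $\gamma=0$ & $(1+\theta^2)/2$\\
Adam SGLD & $Z\,e^{-a|\theta|}(\lambda+|\theta|)^{a\lambda}$
\end{tabular}
\end{center}
These are the four densities that \citet{RN} compare with simulations. The Shampoo density vanishes at the mode of the target, and the PSGLD density nearly does so when $\lambda$ is small.

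\section{Discussion and Outlook}
The question of the introduction has a positive answer: the biased densities follow from the update rule and elementary calculus. Two choices keep the proof short. The first is to ask only for a lower bound. The test function then needs no growth estimates, because leaving a large interval can only help, and no separate tightness argument arises. The second is to divide the equation for $f$ by the metric and leave some slack. The lag and the Taylor remainder then disappear into one strict inequality.

The densities, and the observation that the moving average scales $\Gamma$ by $1-\alpha$, are due to \citet{RN}. The density $p/G$ for time-rescaled Langevin dynamics also appears in \citet{Leroy}. Expanding the solution of a Poisson equation along a numerical scheme and telescoping is the method of \citet{MST}, which \citet{VZT} applied to stochastic gradient Langevin dynamics. \citet{Rajpal} use it for a reweighted sampler with moving-average step sizes, assuming dissipativity, ergodicity and growth bounds on the solution. Solving the scalar Poisson equation explicitly is standard in Stein's method \citep{BDF}, and stopping a nonnegative function that tends to infinity is the Foster--Lyapunov argument \citep{MT}. The contribution here is to let one explicit function play both roles for these samplers.

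Three remarks delimit the result. First, Step 1 works in any dimension. It justifies the substitution of $h(\theta_n)$ for $V_n$ by which \citet{RN} identify the coefficients of their diffusion. Convergence of paths to that diffusion is neither needed nor claimed, and the explicit densities are one-dimensional here as they are there.

Second, we do not treat $\lambda=0$ together with $\gamma\neq0$. In that case $b$ has a nonintegrable pole at every nondegenerate critical point, so the stationary density formula used by \citet{RN} does not apply either. The theorem covers every $\lambda>0$, and for $\gamma=1-\alpha$ its densities converge to $Zp|u'|^\alpha$ as $\lambda\downarrow0$ by dominated convergence.

Finally, running a sampler forever at a fixed step size is a different order of limits. It raises questions of numerical stability that we leave aside.

\appendix
\section{Derivations for the Two Irregular Cases}

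\subsection{The Jumps in the Correction Term of PSGLD}\label{jump}
For PSGLD,
$$\hat b=u'(\theta)-\gamma\,\frac{u'(\theta)}{\sqrt V}\cdot\frac{u''(\theta)}{\lambda+\sqrt V}.$$
Intersect $K$ with $\{V\ge(1-\alpha)u'(\theta)^2\}$, a set that contains every $z_n$ and every $z(\theta)$. On the new $K$ the ratio $u'/\sqrt V$ is bounded. Hence $\hat b$ is bounded, and it is continuous at $z(\theta)$ unless $u'(\theta)=0\ne u''(\theta)$. Such points $\theta$ are isolated, so they form a null set. It remains to find a $C^2$ function close to $f$ that satisfies \eqref{slack}.

We use the classical Lipschitz envelopes of Pasch and Hausdorff. For $z=(\theta,V,m)\in K$ and $x\in\R$, put
$$q(z)=\frac{\psi(\theta)}{\hat G(z)}-\hat b(z)f'(\theta)-\rho(\theta),\qquad q_j(x)=\inf_{z\in K}\big\{q(z)+j\,|z-z(x)|\big\}.$$
Each $q_j$ is continuous. On $[-R,R]$ we have $|q_j|\le\sup_K|q|$, and $q_j(x)\to q(z(x))$ whenever $q$ is continuous at $z(x)$. By \eqref{ode}, this means $q_j\to f''$ almost everywhere on $[-R,R]$.

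Let $f_j''=q_j$, with the same value and slope as $f$ at $0$. By bounded convergence, $f_j\to f$ and $f_j'\to f'$ uniformly on $[-R,R]$. With $\rho_0=\min_{[-R,R]}\rho$, fix $j$ so large that $|f_j-f|<1$ and $\sup_K|\hat b|\cdot|f_j'-f'|\le\rho_0/2$ on this interval. The definition of $q_j$ then gives, for $z=(\theta,V,m)\in K$,
$$f_j''(\theta)+\hat b(z)f_j'(\theta)\le\frac{\psi(\theta)}{\hat G(z)}-\frac{\rho_0}{2}+j\,|z-z(\theta)| .$$
So $f_j$ satisfies \eqref{slack} with $\delta=\rho_0/(2j+2)$, and therefore \eqref{tele}. Since $|\theta_\tau|\le R+\eta$, we have $|f_j-f|\le1$ at both $\theta_0$ and $\theta_\tau$ for small $\epsilon$. Thus \eqref{goal} holds with $C_\psi=2f(\theta_0)+4$.

\subsection{The Unbounded Metric of Shampoo}\label{shampoo}
Here $\hat b=u'$ and $1/\hat G=\sqrt V$ are continuous on $K$, so \eqref{slack} holds as before. Section \ref{main} used the boundedness of $G_n$ only to get $\epsilon G_n=o(1)$ and $\eta=o(1)$. Take $\kappa$ from \eqref{order}, put $s=\kappa/4$, and let $\tau$ also stop at the first $n$ with $\epsilon G_n>\epsilon^s$. Both bounds then hold, and so does \eqref{tele}. Inequality \eqref{rest} can fail, by at most $T\|\psi\|$, only if the new rule stops the chain inside $[-R,R]$ before time $N$. It suffices to show that this has probability $o(1)$, and for that we may use the untruncated noise.

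Fix an integer $k>2/\kappa$. Stopping in this way at time $n$ means that $\theta_0,\dots,\theta_n\in[-R,R]$ and $V_n<\epsilon^{2-2s}$. For small $\epsilon$ this requires $n\ge k$, because $V_n\ge\alpha^{n+1}V_{-1}$. From $V_i\ge\alpha V_{i-1}$ and $V_i\ge(1-\alpha)u'(\theta_i)^2$ we then get
$$\epsilon G_i\ge\alpha^{k/2}\epsilon^s\quad\text{and}\quad|u'(\theta_i)|\le C\epsilon^{1-s}\qquad(n-k\le i\le n),$$
where $C$ denotes constants independent of $\epsilon$ and $n$. So $k$ consecutive Gaussian steps, each with standard deviation at least $\alpha^{k/4}\epsilon^{s/2}$, land in a fixed set whose measure is at most $C\epsilon^{\kappa(1-s)}$ by \eqref{order}. Given the past, each step does this with probability at most $C\epsilon^{\kappa(1-s)-s/2}\le C\epsilon^{\kappa/2}$. Summing over $n<N$ bounds the total probability by $CT\epsilon^{k\kappa/2-1}=o(1)$. This completes the proof of the theorem.

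\end{document}
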